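# MINIMAX RATES FOR POTENTIALS OF BRENIER MAPS BETWEEN HÖLDER DENSITIES ON CONVEX SUPPORTS

Claude

*Autonomous unpublished manuscript*

The potential of the Brenier map is the price schedule of a quadratic matching problem, and its gradient defines multivariate quantiles. This article studies how fast it can be estimated in $L^2$ from two independent samples of size $n$ in dimension $d\ge2$. The supports are known convex bodies, and the densities are bounded below and lie in a Hölder ball of order $\beta$. For $\beta\ge1$, with no condition on the boundaries, the minimax rate is $n^{-1/2}$ if $d\le3$, $(\log n/n)^{1/2}$ if $d=4$, and $n^{-(\beta+2)/(2\beta+d)}$ if $d\ge5$. A plug-in estimator attains it. For smooth and uniformly convex supports and every $\beta>0$, the minimax exponent is

$$\min\Big\{\frac12,\ \frac{\beta+2}{2\beta+d},\ \frac{(1+\beta)(1+2\beta)}{2\beta+d}\Big\}.$$

The last term comes from a resonance between fine oscillations of the two densities. For $d\ge4$ it produces a phase transition at $\beta=(\sqrt3-1)/2$. The upper bound for $\beta<1$ is attained by a third-order correction of the plug-in estimator.

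## 1. INTRODUCTION

Optimal transport enters economics largely through its dual variables. They are the equilibrium payoffs of matching and hedonic models (Chiappori, McCann, and Nesheim, 2010; Galichon, 2016), and their gradients are multivariate quantile and rank functions (Chernozhukov et al., 2017). Under quadratic cost, the dual variable is the convex potential of the Brenier map. In a matching market, the distributions on both sides are typically known only through samples.

Gunsilius (2022, Thm. 1) gave a rate for the kernel plug-in estimator of the potential in this two-sample problem. For densities of Hölder order $\beta>d/2$ on compact convex supports, his rate in $L^2$ is $n^{-\beta/(2\beta+d)}$. The minimax theory of the map was developed by Hütter and Rigollet (2021), Manole et al. (2024), and Balakrishnan and Manole (2025). For smooth and strongly convex potentials and $d\ge3$, their results and Poincaré's inequality give $n^{-(\beta+1)/(2\beta+d)}$ for the potential.

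The potential can converge faster than its gradient. The closest result is due to González-Sanz, Mordant, and Sheng (2026), who assume a known source on a $C^{2,\alpha}$ domain and a strongly convex $C^{3,\alpha}$ potential. They show that the unsmoothed empirical potential converges in $L^1$ at the rate $n^{-1/2}$ for $d\le3$, $n^{-1/2}(\log n)^{5/2}$ for $d=4$, and $n^{-2/d}$ up to logarithms for $d\ge5$. They and Kono (2026) also prove limit theorems. On the torus, the linearization of Manole et al. (2023) shows that the potential gains two derivatives over a perturbation of the target, which suggests the exponent $(\beta+2)/(2\beta+d)$. Letrouit and Manole (2026) prove Lipschitz stability of potentials in the Wasserstein distance for a fixed source that is uniformly log-concave, or log-concave on a convex body. Caja-Lopez, Delgadino, and Kitagawa (2026) let both marginals vary on smooth uniformly convex domains. These results do not determine the minimax rate in the two-sample problem.

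This article addresses that question for known convex supports and for densities that are bounded below and Hölder continuous up to the boundary. For $\beta\ge1$ we find the minimax rate up to constants. The supports may have corners, so the Hessian of the potential need not be bounded above or below. For $\beta<1$ we find the minimax exponent when the supports are smooth and uniformly convex. The exponent suggested by linearization turns out to be wrong for small $\beta$. In dimension $d\ge4$ it is correct if and only if $\beta\ge(\sqrt3-1)/2$. In dimension three, root-$n$ estimation is possible for $\beta>(\sqrt2-1)/2$ and impossible for $\beta<(\sqrt2-1)/2$.

The proofs rest on two lemmas about the dependence of the potential on the densities, and they borrow several tools. Differentiating the Monge–Ampère equation along a path goes back to Loeper (2005); see also González-Sanz and Sheng (2024). Duality with an adjoint Neumann problem is used by González-Sanz et al. (2026). The integration by parts in Lemma 1 is classical (Grisvard, 1985, Sect. 3.1), and related Bochner–Reilly formulas for transport appear in Kolesnikov (2014) and Letrouit and Manole (2026). We combine it with the Hessian estimates of Collins and Tong (2025). Unbiased estimation of Taylor terms follows Kerkyacharian and Picard (1996), Robins et al. (2008), and Koltchinskii and Li (2023). Priors with matching moments follow Lepski, Nemirovski, and Spokoiny (1999).

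Section 2 states the results: the two lemmas in Section 2.1, the assumptions in Section 2.2, and the rates in Section 2.3. Section 2.4 comments on implementation, and Section 3 concludes. Appendix A lists the known facts that we use, and Appendix B contains the proofs.

## 2. CONVERGENCE RATES

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$, $d\ge2$, be compact convex sets with nonempty interior. We call them *regular* if they are uniformly convex with $C^\infty$ boundaries. For a pair $\theta=(f,g)$ of positive probability densities on $\mathcal X$ and $\mathcal Y$, let $\varphi_\theta$ be the convex solution of the semi-dual problem

$$\min_\varphi\int_{\mathcal X}\varphi f+\int_{\mathcal Y}\varphi^*g\quad\text{s.t.}\quad\int_{\mathcal X}\varphi=0,\qquad\varphi^*(y)=\sup_{x\in\mathcal X}\{x\cdot y-\varphi(x)\}.$$

Its gradient $D\varphi_\theta$ is the Brenier map. Integrals and the norms $\|\cdot\|_p$ refer to Lebesgue measure.

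For $\beta=m+a$ with $m\in\mathbb N_0$ and $a\in(0,1]$, write $C^\beta=C^{m,a}$, so that $\beta=1$ means Lipschitz. Let $\Theta_\beta(\gamma)$ be the set of pairs of probability densities with

$$f,g\ge\gamma^{-1},\qquad\|f\|_{C^\beta(\mathcal X)}\le\gamma,\qquad\|g\|_{C^\beta(\mathcal Y)}\le\gamma.$$

We observe independent i.i.d. samples of size $n$ from $f$ and $g$, and $\mathbb P_n$ is the pair of their empirical measures.

We use a kernel adapted to the boundary. Let $\Omega$ be either support and let $s=2^{-j}\le1$ be a dyadic number. Take a maximal $s$-separated set $\{x_k\}\subset\Omega$ and a smooth partition of unity $\{\eta_k\}$ on $\Omega$ such that $\eta_k\ge0$ vanishes outside $B(x_k,2s)$, $\eta_k\ge c$ on $B(x_k,s)\cap\Omega$, and $|D^i\eta_k|\le C_is^{-i}$. Let $\{p_{ki}\}_i$ be an orthonormal basis of the polynomials of degree at most $\lceil\beta\rceil$ in $L^2(\Omega,\eta_k\,dx)$. For a measure or a density $\mu$, set

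$$K_s\mu=\sum_k\eta_kP_k\mu,\qquad P_k\mu=\sum_ip_{ki}\int\eta_kp_{ki}\,d\mu. \tag{1}$$

The kernel of $K_s$ is symmetric and reproduces these polynomials, so $K_s$ preserves mass. It acts on pairs componentwise.

Fix a dyadic bandwidth $h\asymp n^{-1/(2\beta+d)}$. The *plug-in estimator* is $\hat\varphi_n=\varphi_{K_h\mathbb P_n}$. Here and below, an estimator is set to zero if the estimated densities are not positive.

### 2.1. Main Lemmas

A *direction* is a pair $\delta=(\delta^X,\delta^Y)$ of bounded functions on $\mathcal X$ and $\mathcal Y$, each with integral zero. The norm of a pair is the sum of the norms of its components. With $p'$ conjugate to $p$, define for each component

$$\|\delta\|_{-1,p}=\sup_{\|Du\|_{p'}\le1}\int u\delta,\qquad\|\delta\|_{-2,p}=\sup_{\|Du\|_{p'}+\|D^2u\|_{p'}\le1}\int u\delta.$$

**LEMMA 1** (Stability). *Let $\theta_0,\theta_1\in\Theta_\alpha(M)$ with $\alpha\in(0,1)$. Suppose that all four densities have $C^b$ norm at most $\Lambda$, where $b\in(0,1]$ and $\Lambda\ge1$. Put $\delta=\theta_1-\theta_0$.*

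*(i) For every $\varepsilon>0$ there is $p=p(d,\varepsilon)\in(2,\infty)$ such that, for every finite decomposition $\delta=\sum_i\delta_i$ into directions and all $t_i\in(0,1]$,*

$$\|\varphi_{\theta_1}-\varphi_{\theta_0}\|_2\le C\sum_i\Big[\Lambda t_i^b\|\delta_i\|_{-1,p}+(\Lambda t_i^{b-1})^{1+\varepsilon}\|\delta_i\|_{-2,p}\Big].$$

*(ii) Let the supports be regular. Let $\Pi$ be an orthogonal projection of $L^2(\mathcal X)$ with $\|\Pi w\|_2\le\lambda\|Dw\|_2$ whenever $\int w=0$. Then, for all $t\in(0,1]$,*

$$\|\Pi(\varphi_{\theta_1}-\varphi_{\theta_0})\|_2\le C\Big[\lambda\Lambda t^b\|\delta\|_{-1,2}+(1+\lambda\Lambda t^{b-1})\|\delta\|_{-2,2}\Big].$$

*The constants depend only on the supports, $\alpha$, $M$, and $\varepsilon$.*

For Lipschitz densities, take $b=\varepsilon=1$ in (i), use a single term, and let $t\to0$. On arbitrary convex supports this gives

$$\|\varphi_{\theta_1}-\varphi_{\theta_0}\|_2\le C\Lambda^2\|\theta_1-\theta_0\|_{-2,p}. \tag{2}$$

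For regular supports and smooth densities and directions, the $k$th variation $\varphi_\theta^{(k)}[\delta_1,\dots,\delta_k]$ is the derivative $\partial_{z_1}\cdots\partial_{z_k}\varphi_{\theta+\sum z_i\delta_i}$ at $z=0$. It is multilinear. The next lemma bounds it when $\theta$ is smooth at scale $s$. Put

$$[\delta]_{s,j,p}=s^{-1}\|\delta\|_{-1,p}+\sum_{i=0}^js^i\|D^i\delta\|_p.$$

**LEMMA 2** (Higher variations). *Let the supports be regular and $s\in(0,1]$. Suppose that $\theta\in\Theta_\alpha(M)$, $\alpha\in(0,1)$, satisfies $\|D^j\theta\|_\infty\le M_js^{-j}$ for all $j\ge1$. If $p_1,\dots,p_k\in[2,\infty)$ and $\sum_i1/p_i=1/2$, then for all smooth directions*

$$\|D\varphi_\theta^{(k)}[\delta_1,\dots,\delta_k]\|_2\le Cs\prod_{i=1}^k[\delta_i]_{s,k,p_i}.$$

*The constant depends only on the supports, $\alpha$, $M$, $(M_j)$, $k$, and $(p_i)$.*

### 2.2. Assumptions

**Assumption 1** (Densities). The convex bodies $\mathcal X,\mathcal Y$ are known, and $\theta\in\Theta_\beta(\gamma)$ for known $\beta>0$ and $\gamma>\max\{|\mathcal X|,|\mathcal X|^{-1},|\mathcal Y|,|\mathcal Y|^{-1}\}$.

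**Assumption 2** (Boundaries). The supports are regular.

The condition on $\gamma$ says that the uniform densities satisfy the constraints strictly. Of the three theorems below, only Theorem 2 needs Assumption 2.

Gunsilius (2022) assumes Hölder continuity only locally in the interior, so Assumption 1 is stronger in this respect. A uniform rate requires some quantitative bound on the Hölder norms. The second construction in Appendix B.5 uses only $C^\infty$ densities with values in $[\gamma^{-1},\gamma]$. Letting $\beta\downarrow0$ there shows that no exponent above $1/d$ is attainable uniformly over all such densities.

### 2.3. Convergence Rates for the Potential

Define the maximal risk and the minimax risk by

$$\mathcal R(\hat\varphi)=\sup_{\theta\in\Theta_\beta(\gamma)}\big(E_\theta\|\hat\varphi-\varphi_\theta\|_2^2\big)^{1/2},\qquad\mathcal R_n=\inf_{\hat\varphi}\mathcal R(\hat\varphi).$$

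This loss is equivalent to the $L^2(f\,dx)$ loss, and it controls the standard deviation used by Gunsilius (2022). Put

$$\rho_n=\begin{cases}n^{-1/2}&\text{for }d\le3,\\(\log n/n)^{1/2}&\text{for }d=4,\\n^{-\frac{\beta+2}{2\beta+d}}&\text{for }d\ge5,\end{cases}\qquad\qquad\tau_n=n^{-\frac{(1+\beta)(1+2\beta)}{2\beta+d}}.$$

The following bounds hold for every $\varepsilon>0$ and all large $n$. The symbol $\lesssim$ hides constants that depend only on the supports, $\beta$, $\gamma$, and $\varepsilon$.

**THEOREM 1** (Plug-in estimator). *Let Assumption 1 hold.*

*(i) If $\beta>1$, then $\mathcal R(\hat\varphi_n)\lesssim\rho_n$. The same holds for $\beta=1$ if $K_h\mathbb P_n$ is first replaced by an element of $\Theta_1(\gamma)$ that is closest to it, up to $1/n$, in the norm of (2).*

*(ii) If $\beta<1$, then $\mathcal R(\hat\varphi_n)\lesssim n^\varepsilon\big(n^{-1/2}+n^{-(2\beta+1)/(2\beta+d)}\big)$.*

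For $\beta\ge1$, this is polynomially faster than the rate in each of the three regimes of Gunsilius (2022, Thm. 1). For small $\beta$, the exponent $1/(\beta(2\beta+d))$ stated there exceeds $1/2$, so by Theorem 3 it cannot hold uniformly.

To improve on (ii), we correct the plug-in estimator. Split each sample into four blocks of size $\lfloor n/4\rfloor$, with pairs of empirical measures $\mathbb P^0,\dots,\mathbb P^3$, and put $\hat\theta=K_h\mathbb P^0$. For dyadic $\lambda\in[h,1]$, let $\Pi_\lambda$ average a function over the intersections of $\mathcal X$ with the dyadic cubes of side $\lambda$. Put $\Delta_1=\Pi_1$ and $\Delta_\lambda=\Pi_\lambda-\Pi_{2\lambda}$ for $\lambda<1$. Let $\kappa=\min\{\beta,1/2\}$, and let $s(\lambda)$ be the smallest dyadic number that is at least $h(h/\lambda)^\kappa$. Define

$$\check\varphi_n=\varphi_{\hat\theta}+\sum_{h\le\lambda\le1}\Delta_\lambda\sum_{k=1}^3\frac1{k!}\varphi_{\hat\theta}^{(k)}\big[K_{s(\lambda)}\mathbb P^1-\hat\theta,\dots,K_{s(\lambda)}\mathbb P^k-\hat\theta\big]. \tag{3}$$

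All sums over scales are dyadic. Note that coarser components of the potential are corrected with smaller bandwidths. The estimator $\tilde\varphi_n$ is the $L^2$ projection of $\check\varphi_n$ onto the convex functions with integral zero and Lipschitz constant at most $\max_{y\in\mathcal Y}|y|$.

**THEOREM 2** (Corrected estimator). *Under Assumptions 1 and 2, if $\beta<1$, then*

$$\mathcal R(\tilde\varphi_n)\lesssim\rho_n+n^\varepsilon\tau_n.$$

**THEOREM 3** (Lower bound). *Under Assumption 1,*

$$\mathcal R_n\gtrsim\rho_n+n^{-\varepsilon}\tau_n.$$

Comparing the exponents of $\rho_n$ and $\tau_n$ gives our main conclusion. Let $\beta_2=0$, $\beta_3=(\sqrt2-1)/2$, and $\beta_d=(\sqrt3-1)/2$ for $d\ge4$.

**COROLLARY 1** (Minimax rate). *Let Assumption 1 hold, and if $\beta<1$, let Assumption 2 hold as well. Then*

$$\mathcal R_n\asymp\rho_n\quad\text{for }\beta>\beta_d,\qquad\mathcal R_n=n^{-\frac{(1+\beta)(1+2\beta)}{2\beta+d}+o(1)}\quad\text{for }0<\beta\le\beta_d.$$

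The rate $\tau_n$ has an informal explanation. Features of $f$ of width $h$ and height $h^\beta$ are at the limit of detection, and they displace mass by $s=h^{1+\beta}$. Suppose that both densities also oscillate with wavelength $s$ and amplitude $s^\beta$. The product of the two oscillations adds a slowly varying term of size $s^{1+2\beta}$ to the map. This term depends on their relative phase, which the undetectable displacement determines. An error of order $s^{1+2\beta}\asymp\tau_n$ therefore remains, even when $g$ and both oscillations are known.

### 2.4. Practical Considerations

Both estimators require the solution of one optimal transport problem. The variations in (3) solve linear Neumann problems with a common coefficient matrix (see Appendix B.2), and $O(\log n)$ such problems are needed. The kernel (1) involves only local polynomial fits. Our bounds treat all these problems as solved exactly and do not include numerical error. The bandwidths depend on $\beta$, and we do not study their selection from the data.

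## 3. CONCLUSION

For densities bounded below on known convex supports, we have found the minimax rate for the potential when $\beta\ge1$. On regular supports, we have found the minimax exponent for every $\beta>0$. In dimension $d\ge3$, rough densities bring in a nonlinear obstruction that the linearized Monge–Ampère equation does not reveal.

Some questions remain open. For $\beta\le\beta_d$, the upper and lower bounds differ by a factor $n^{o(1)}$. For $\beta<1$ and supports that are not regular, Theorems 1 and 3 give the same exponent only if $d=2$, or if $d=3$ and $\beta\ge1/2$. Unknown supports are not covered.

# APPENDIX

## A. THE BRENIER MAP AND ITS REGULARITY

By Brenier (1991), $T=D\varphi_\theta$ is the unique gradient of a convex function that pushes $f$ to $g$. Write $S=T^{-1}=D\varphi_\theta^*$ and $H=D^2\varphi_\theta$, so that $\det H=f/g(T)$. We use the following facts.

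**(F1)** (Collins and Tong, 2025, Thms. 5.1 and 5.2.) If $\theta\in\Theta_\alpha(M)$ and $r<\infty$, then $\|D^2\varphi_\theta\|_{L^r(\mathcal X)}+\|D^2\varphi_\theta^*\|_{L^r(\mathcal Y)}\le C$. The constant depends only on $d,\alpha,M,r$, and the inner and outer radii of the supports. In particular, $\|H^{-1}\|_r$ and $\|T\|_{C^{1/2}}$ are bounded.

**(F2)** For uniform densities, $\varphi_\theta$ is $C^\infty$ with $H>0$ in the interior (Caffarelli, 1990, 1992). For regular supports and positive $C^a$ densities with $a>0$ not an integer, $\varphi_\theta\in C^{2+a}(\mathcal X)$ and $T$ is a diffeomorphism onto $\mathcal Y$ (Caffarelli, 1996; Urbas, 1997; Chen, Liu, and Wang, 2021).

**(F3)** For regular supports, $\varphi_\theta$ depends smoothly, in every Hölder norm, on the parameters of a smooth family of smooth positive densities. This follows from the implicit function theorem, as in González-Sanz and Sheng (2024). Indeed, if $\varrho$ is a smooth defining function of $\mathcal Y$, consider the equations

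$$\log\det D^2\varphi+\log g(D\varphi)-\log f=c\ \text{ in }\mathcal X,\qquad\varrho(D\varphi)=0\ \text{ on }\partial\mathcal X,\qquad\int\varphi=0$$

for $(\varphi,c)$. Mass balance forces $c=0$. The linearization is the invertible conormal problem for $f^{-1}\operatorname{div}(fH^{-1}Dw)-c$, because $D\varrho(T)$ is parallel to $H^{-1}\nu$, where $\nu$ is the outer normal. Differentiating $\int v(T)f=\int vg$ gives, for all smooth $u$,

$$\int fH^{-1}D\varphi_\theta^{(1)}[\delta]\cdot Du=\int(u\circ S)\,\delta^Y-\int u\,\delta^X. \tag{A.1}$$

**(F4)** For regular supports and $\alpha\in(0,1)$, the bounds $\|H\|_{C^{\alpha/4}}\le C$ and $C^{-1}\mathrm{Id}\le H\le C\,\mathrm{Id}$ hold uniformly on $\Theta_\alpha(M)$. To see the uniformity, note that $\varphi_\theta$ is also the potential from $J/|\mathcal Y|$ to the uniform density, where $J=f/g(T)$. By (F1), $J$ is bounded in $C^{\alpha/2}$, so it ranges in a compact set of positive functions in $C^{\alpha/4}$. By (F2) and the same implicit function argument, $J\mapsto\varphi$ is continuous from $C^{\alpha/4}$ to $C^{2+\alpha/4}$.

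**(F5)** Let $A$ be uniformly elliptic and Hölder continuous on a smooth bounded domain, and let $1<p<\infty$. If $\int ADw\cdot Du=\int R\cdot Du$ for all smooth $u$, then $\|Dw\|_p\le C\|R\|_p$ (Auscher and Qafsaoui, 2002). We also use the local Schauder and $W^{j,p}$ estimates for elliptic equations with oblique boundary conditions (Agmon, Douglis, and Nirenberg, 1959).

## B. PROOFS

### B.1. Proof of Lemma 1

In Steps 1–3, the supports are regular and the densities are smooth. For part (i), the constants will depend on the supports only through their inner and outer radii.

*Step 1: Duality.* Take $\chi\in C_c^\infty(\mathcal X^\circ)$ with $\int\chi=0$ and $\|\chi\|_2\le1$. Fix $\theta=(f,g)$ on the segment from $\theta_0$ to $\theta_1$. Let $u$ solve

$$\int fH^{-1}Du\cdot Dw=\int\chi w\quad\text{for all }w,\qquad\int u=0, \tag{B.1}$$

and put $v=u\circ S$. By (A.1),

$$\int\chi\,\varphi_\theta^{(1)}[\delta]=\int v\,\delta^Y-\int u\,\delta^X. \tag{B.2}$$

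Choose $r>d$ with $(1-d/r)^{-1}\le1+\varepsilon$. Let $1/q=1/2+1/r$ and $p=q'$. Put $\mathcal E(w)=(\int H^{-1}Dw\cdot Dw)^{1/2}$. Since $\det H$ is bounded above and below, Hölder's inequality and (F1) give

$$\|Dw\|_q+\|D(w\circ S)\|_q\lesssim\mathcal E(w). \tag{B.3}$$

Taking $w=u$ in (B.1) and using $\|u\|_2\lesssim\|Du\|_q$ shows that $\mathcal E(u)\lesssim1$.

*Step 2: Splitting the adjoint solution.* Extend $f$ to $\mathbb R^d$ by composing it with the nearest-point projection onto $\mathcal X$, and mollify at scale $t$. The result $\tilde f$ takes values in $[M^{-1},M]$ and satisfies

$$\|f-\tilde f\|_\infty\lesssim\Lambda t^b,\qquad\|D\tilde f\|_\infty\lesssim\Lambda t^{b-1}.$$

Let $\tilde u$ solve (B.1) with $\tilde f$ in place of $f$ and with the same $H$. Put $\tilde v=\tilde u\circ S$. Subtracting the two equations gives $\mathcal E(u-\tilde u)\lesssim\|f-\tilde f\|_\infty\mathcal E(u)$. Hence

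$$\|D(v-\tilde v)\|_q\lesssim\Lambda t^b\mathcal E(u),\qquad\|D\tilde v\|_q\lesssim\mathcal E(u). \tag{B.4}$$

The field $V=H^{-1}D\tilde u=D\tilde v(T)$ satisfies $-\operatorname{div}(\tilde fV)=\chi$ in $\mathcal X$ and $V\cdot\nu=0$ on the boundary. Integrating the divergence of $V\operatorname{div}V-(V\cdot D)V$ gives

$$\int(\operatorname{div}V)^2-\int\operatorname{tr}\big((DV)^2\big)=\int_{\partial\mathcal X}V\cdot(V\cdot D)\nu\ge0,$$

where the sign follows from convexity. Since $DV=D^2\tilde v(T)H$,

$$\operatorname{tr}\big((DV)^2\big)=|H^{1/2}D^2\tilde v(T)H^{1/2}|^2\ge|H^{-1}|^{-2}|D^2\tilde v(T)|^2$$

in the Frobenius norm. Hölder's inequality and (F1) now yield

$$\|D^2\tilde v\|_q\lesssim\|\operatorname{div}V\|_2\lesssim1+\Lambda t^{b-1}\|D\tilde v\|_2. \tag{B.5}$$

Let $N=\|D\tilde v\|_q+\|D^2\tilde v\|_q$. By the Gagliardo–Nirenberg inequality and (B.4), $\|D\tilde v\|_2\lesssim N^{d/r}$. Thus (B.5) implies $N\lesssim(\Lambda t^{b-1})^{1+\varepsilon}$.

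So for every $t$, the function $v$ is a sum of two terms. The gradient of the first is $O(\Lambda t^b)$ in $L^q$, and the gradient of the second is $O((\Lambda t^{b-1})^{1+\varepsilon})$ in $W^{1,q}$. The same holds for $u$. Indeed, a change of variables shows that $v$ solves the analog of (B.1) for the transport from $g$ to $f$, with right-hand side $\chi(S)\det DS$, which is bounded in $L^2$. The corresponding energy of $v$ is comparable to $\mathcal E(u)$.

*Step 3: Integration.* Integrating (B.2) along the segment gives

$$\int\chi(\varphi_{\theta_1}-\varphi_{\theta_0})=\int\bar v\,\delta^Y-\int\bar u\,\delta^X, \tag{B.6}$$

where the averages $\bar u,\bar v$ admit the same splittings. Pairing $\delta_i$ with the splitting at scale $t_i$ proves (i).

For (ii), (F4) allows $q=2$ in (B.3)–(B.5), and (B.1) gives $\mathcal E(u)\lesssim\|\chi\|_{-1,2}\lesssim1$. The left side of (B.6) is therefore bounded by the right side of (ii) with $\|\chi\|_{-1,2}$ in place of $\lambda$. By density, this holds for all $\chi$ in the unit ball of $L^2$ with integral zero. If $\chi$ is obtained by centering a unit vector in the range of $\Pi$, then $\|\chi\|_{-1,2}\le\lambda$. This proves (ii).

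*Step 4: Approximation.* For (i), take regular bodies decreasing to $\mathcal X$ and $\mathcal Y$. For (ii), keep the supports. Extend the four densities as in Step 2, mollify, restrict, and renormalize. The bounds $M$ and $\Lambda$ change by at most a constant factor, and the densities, extended by zero, converge in $L^2(\mathbb R^d)$.

The potentials are uniformly Lipschitz, so they converge uniformly on $\mathcal X$ by Brenier's uniqueness theorem. The functions $\bar u,\bar v$ are bounded in $L^2\cap W^{1,q}$. Along a subsequence, their restrictions to the original supports converge weakly, and (B.6) passes to the limit. For each $t$, the splittings pass to the limit by weak compactness. We conclude as in Step 3. ∎

### B.2. Proof of Lemma 2

Write $|w|_{j,p}=\sum_{i\le j}s^i\|D^iw\|_p$. These norms obey Hölder's inequality for products, with constants independent of $s$.

*Step 1: Estimates at scale $s$.* For $x_0\in\mathcal X$, consider

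$$s^{-2}\big[\varphi_\theta(x_0+sx)-\varphi_\theta(x_0)-sT(x_0)\cdot x\big]$$

on the part of $B(0,2)$ where it is defined. By (F4), it is bounded in $C^{2+\alpha/4}$ and uniformly convex. It solves the rescaled equation and boundary condition of (F3). These are uniformly elliptic and uniformly oblique, and their data have bounded derivatives of every order. The local Schauder bootstrap gives $|H|_{j,\infty}\le C_j$ for all $j$. Consequently, $A=fH^{-1}$ satisfies $|A|_{j,\infty}\le C_j$, and $|G\circ T|_{j,p}\lesssim|G|_{j,p}$ for every $G$.

Suppose that $\int ADw\cdot Du=\int R\cdot Du$ for all $u$. Apply the local $W^{j+1,p}$ estimates on balls of radius $s$, subtracting the local mean of $w$, and sum over a cover with bounded overlap. Together with (F5), this gives

$$|Dw|_{j,p}\lesssim|R|_{j,p}+\|Dw\|_p\lesssim|R|_{j,p},\qquad1<p<\infty. \tag{B.7}$$

Let $F_i$ and $G_i$ be the gradients of the solutions of the Neumann problems for $-\Delta$ with data $\delta_i^X$ and $\delta_i^Y$. Then $\int u\delta_i^X=\int Du\cdot F_i$, and likewise for $G_i$. By (F5) and the $W^{j,p}$ estimates for the Laplacian,

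$$|F_i|_{j,p}+|G_i|_{j,p}\lesssim s[\delta_i]_{s,j,p}. \tag{B.8}$$

*Step 2: Induction.* For $I\subset\{1,\dots,k\}$, let $\varphi^I$ be the variation in the directions indexed by $I$. We show that for all $j$, and all finite $p_i$ with $1/p=\sum_{i\in I}1/p_i<1$,

$$|D\varphi^I|_{j,p}\lesssim s\prod_{i\in I}[\delta_i]_{s,j+|I|,p_i}. \tag{B.9}$$

After a change of variables, (A.1) reads

$$\int AD\varphi^{\{k\}}\cdot Du=\int\big(\operatorname{cof}(H)\,G_k(T)-F_k\big)\cdot Du.$$

With (B.7) and (B.8), this proves (B.9) for $|I|=1$.

Now differentiate the identity once in each of the directions $\delta_1,\dots,\delta_{k-1}$. We obtain $\int AD\varphi^{\{1,\dots,k\}}\cdot Du=\int R\cdot Du$, where $R$ is a finite sum of products. Each index occurs exactly once in each product. A product consists of a smooth function of $(f,H)$, some factors $\delta_i^X$ or $D^2\varphi^J$ with $|J|<k$, and exactly one factor of the form

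$$D\varphi^J\ \ (k\in J,\ |J|<k)\qquad\text{or}\qquad D^mG_k(T)[D\varphi^{J_1},\dots,D\varphi^{J_m}]\ \ (0\le m<k).$$

We have $|D^2\varphi^J|_{j,p}\le s^{-1}|D\varphi^J|_{j+1,p}$. So by induction, each factor $\delta_i^X$ or $D^2\varphi^J$ is bounded by a constant times the product of the brackets $[\delta_i]_{s,j+k,p_i}$ over its indices. The last factor is bounded by $s$ times the corresponding product, because $|D^mG_k(T)|_{j,p_k}\lesssim s^{1-m}[\delta_k]_{s,j+m,p_k}$. Hölder's inequality and (B.7) give (B.9). The lemma is the case $j=0$, $p=2$. ∎

### B.3. Proof of Theorem 1

We first collect the properties of the kernel. Put $Q_1=K_1$, $Q_t=K_t-K_{2t}$ for $t<1$, $\xi=\mathbb P_n-\theta$, and $L=(\log n)^2$. We often use

$$n^{-1}\asymp h^{2\beta+d},\qquad\rho_n^2\asymp n^{-1}\sum_{h\le t\le1}t^{4-d}\gtrsim h^{4+2\beta}.$$

**LEMMA 3.** *Let Assumption 1 hold.*

*(a) We have $\|\theta-K_s\theta\|_\infty\lesssim s^\beta$ and $\|\theta-K_s\theta\|_{-j,\infty}\lesssim s^{\beta+j}$ for $j=1,2$. With $b=\min\{\beta,1\}$, we also have $\|K_s\theta\|_{C^b}\lesssim1$ and $\|D^jK_s\theta\|_\infty\le C_js^{b-j}$ for $j\ge1$.*

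*(b) On each support there is a family $\mathcal Z_t$ of $O(t^{-d})$ uniformly bounded functions, whose supports have diameter $O(t)$ and bounded overlap, with the following property. For every signed measure $\mu$ of total mass zero, $2\le p\le\infty$, and $j\ge0$,*

$$t^{-2}\|Q_t\mu\|_{-2,p}+t^{-1}\|Q_t\mu\|_{-1,p}+t^j\|D^jQ_t\mu\|_p\le C_ja_{t,p}(\mu),$$

*where $a_{t,p}(\mu)=t^{d/p-d}\|(\int\zeta\,d\mu)_{\zeta\in\mathcal Z_t}\|_{\ell^p}$.*

*(c) For $2\le p<\infty$, $E\|K_h\mathbb P_n-\theta\|_{-2,p}^2\le C_p\rho_n^2$.*

*(d) With probability $1-O(n^{-2})$, $a_{t,\infty}(\xi)\le(nt^d)^{-1/2}\log n$ for all dyadic $t\in[h,1]$. On this event,*

$$\|K_h\xi\|_{-1,\infty}\lesssim Lh^{1+\beta},\qquad\|D^jK_h\xi\|_\infty\le C_jLh^{\beta-j}\quad(j\ge0).$$

**Proof.** At scale $s$, the convex set $U_k=\Omega\cap B(x_k,10s)$ contains a ball of radius $cs$ on which $\eta_k\ge c$. By equivalence of norms on polynomials, $|D^jp_{ki}|\lesssim s^{-d/2-j}$ on $U_k$. Hence the kernel of $K_s$ has $j$th derivatives $O(s^{-d-j})$ and vanishes when its arguments are more than $4s$ apart. By the Bramble–Hilbert lemma (Brenner and Scott, 2008, Chap. 4), for $j=1,2$ and every $u$ there is a polynomial $\pi$ of degree less than $j$ with

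$$\|u-\pi\|_{L^1(U_k)}\lesssim s^j\|D^ju\|_{L^1(U_k)}. \tag{B.10}$$

(a) Write $f-K_sf=\sum_k\eta_k(f-P_kf)$. Each term is $O(s^\beta)$ by Taylor's theorem and is orthogonal to affine functions. With (B.10), this gives the first two bounds. The derivative bounds follow because $K_s$ reproduces constants. For the $C^b$ norm, use the gradient bound at distances below $s$ and the uniform bound at larger distances.

(b) For $t=1$, take $\mathcal Z_1=\{\eta_kp_{ki}\}$ and use Poincaré's inequality. For $t<1$, let primes refer to scale $2t$. Let $\mathcal Z_t$ consist of the nonzero products of $\eta_k\eta_l'$ with monomials in $(x-x_k)/t$ of degree at most $\lceil\beta\rceil$. Each function $t^{d/2}\eta_kp_{ki}$ or $t^{d/2}\eta_l'p_{li}'$ is a bounded combination of boundedly many nearby members of $\mathcal Z_t$. This gives the derivative bounds. Next,

$$\int u\,Q_t\mu=\sum_{k,l}\int\eta_k\eta_l'(P_ku-P_l'u)\,d\mu.$$

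If $\eta_k\eta_l'\ne0$, then (B.10) shows that the coefficients of $P_ku-P_l'u$ in these monomials are $O(t^{j-d+d/p}\|D^ju\|_{L^{p'}(U_k)})$. Hölder's inequality for sums gives the negative norms.

(c) By (a), the bias is $O(h^{2+\beta})$. Sobolev's integral representation (Brenner and Scott, 2008, Sect. 4.2) gives

$$u(x)=\pi_u(x)+\int G(x,z):D^2u(z)\,dz,\qquad|G(x,z)|\lesssim|x-z|^{2-d},$$

where $\pi_u$ is affine and $|D\pi_u|\lesssim\|Du\|_1$. With $G_z=K_hG(\cdot,z)$, it follows that

$$\|K_h\xi\|_{-2,p}\lesssim\Big|\int x\,d\xi\Big|+\Big(\int\Big|\int G_z\,d\xi\Big|^pdz\Big)^{1/p}.$$

We have $|G_z(x)|\lesssim(h+|x-z|)^{2-d}$. Therefore $\|G_z\|_2^2/n\lesssim\rho_n^2$ and $\|G_z\|_\infty/n\lesssim\rho_n$. Bernstein's inequality gives $E|\int G_z\,d\xi|^p\lesssim\rho_n^p$ uniformly in $z$. Fubini's theorem and Jensen's inequality complete the proof.

(d) Each $\int\zeta\,d\xi$ has variance $O(t^d/n)$, and $nt^d\gtrsim h^{-2\beta}$. Apply Bernstein's inequality and a union bound, and then sum (b) over $t$. ∎

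**Proof of Theorem 1.** Normalized potentials are uniformly bounded, so the complement of the event in Lemma 3(d) is negligible.

If $\beta>1$, then on that event $K_h\mathbb P_n$ is bounded below and has bounded Lipschitz norm. Inequality (2) and Lemma 3(c) prove the claim. If $\beta=1$, the selected element of $\Theta_1(\gamma)$ is within $2\|K_h\mathbb P_n-\theta\|_{-2,p}+1/n$ of $\theta$, and the same argument applies. The selection can be made measurably from a countable dense subset.

If $\beta<1$, then on the event $K_h\mathbb P_n\in\Theta_{\beta/2}(M)$ for a fixed $M$, and its $C^\beta$ norm is $O(L)$. Apply Lemma 1(i) with $b=\beta$ to

$$K_h\mathbb P_n-\theta=(K_h\theta-\theta)+\sum_{h\le t\le1}Q_t\xi,$$

using each term at its own scale. By Lemma 3, the error is at most a constant times

$$L^{2+\varepsilon}h^{-\varepsilon}\Big(h^{1+2\beta}+n^{-1/2}\sum_{h\le t\le1}t^{1+\beta-d/2}\Big)\lesssim L^{3+\varepsilon}h^{-\varepsilon}\big(h^{1+2\beta}+n^{-1/2}\big).$$

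Since $\varepsilon$ is arbitrary, (ii) follows. ∎

### B.4. Proof of Theorem 2

The final projection makes the error bounded and does not increase it. It therefore suffices to bound the error of $\check\varphi_n$ on the event of Lemma 3(d) for the block $\mathbb P^0$. We condition on this block and work on that event. We may take $\varepsilon$ small, and in particular less than $\beta$.

For dyadic $t\in[h^{1+\kappa},h]$, put $\delta_t=K_t\theta-\hat\theta$. By Lemma 3,

$$\|\delta_t\|_{-1,\infty}\lesssim Lh^{1+\beta},\quad\|\delta_t\|_\infty\lesssim Lh^\beta,\quad\|\delta_t\|_{C^\beta}\lesssim L,\quad\|D^j\delta_t\|_\infty\le C_jLt^{\beta-j}\ \ (j\ge1). \tag{B.11}$$

Moreover, $\hat\theta\in\Theta_{\beta/2}(M)$, $\|\hat\theta\|_{C^\beta}\lesssim L$, and $\|D^j\hat\theta\|_\infty\le C_jh^{-j}$.

The $\Delta_\lambda$ are mutually orthogonal projections of rank $O(\lambda^{-d})$. Poincaré's inequality on convex cells gives, for $\int w=0$,

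$$\|\Delta_\lambda w\|_2\lesssim\lambda\|Dw\|_2,\qquad\|w-\Pi_hw\|_2\lesssim h\|Dw\|_2.$$

Let $\mathcal T_s=\sum_{k=1}^3\varphi_{\hat\theta}^{(k)}[\delta_s,\dots,\delta_s]/k!$. By independence of the blocks, $\varphi_\theta$ minus the conditional mean of $\check\varphi_n$ equals

$$(\mathrm{Id}-\Pi_h)(\varphi_\theta-\varphi_{\hat\theta})+\sum_\lambda\Delta_\lambda(\varphi_\theta-\varphi_{K_{s(\lambda)}\theta})+\sum_\lambda\Delta_\lambda(\varphi_{K_{s(\lambda)}\theta}-\varphi_{\hat\theta}-\mathcal T_{s(\lambda)}). \tag{B.12}$$

*First part: The smoothing bias.* By Lemma 1(ii) with $b=\beta$ and $t=h$, the first term in (B.12) has norm

$$\lesssim L^2h^{2+2\beta}+(1+Lh^\beta)\|\theta-\hat\theta\|_{-2,2}.$$

By Lemma 3(c), its root mean square is $O(\rho_n)$.

By Lemma 1(ii) with $t=s(\lambda)$ and Lemma 3(a), the second term has norm

$$\lesssim\sum_\lambda\big(s(\lambda)^{2+\beta}+\lambda s(\lambda)^{1+2\beta}\big)\lesssim h^{2+\beta}+L\big(h^{2+2\beta}+h^{(1+\kappa)(1+2\beta)}\big).$$

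Here the first summands are dominated by a geometric series. The second are comparable to a power of $\lambda$, so they are bounded by their values at $\lambda=h$ and $\lambda=1$. If $\beta\le1/2$, the last power of $h$ is of order $\tau_n$. If $\beta>1/2$, it is at most $h^{2+2\beta}$. The second term is thus $O(\rho_n+L\tau_n)$.

*Second part: The Taylor remainder.* We add the scales one at a time. Put

$$\Psi_h(z)=\varphi_{\hat\theta+z\delta_h}-\varphi_{\hat\theta},\qquad\Psi_t(z)=\varphi_{\hat\theta+z\delta_t}-\varphi_{\hat\theta+z\delta_{2t}}\quad(t<h).$$

Then $\sum_{s\le t\le h}\Psi_t(z)=\varphi_{\hat\theta+z\delta_s}-\varphi_{\hat\theta}$. By Taylor's theorem,

$$\|\varphi_{K_s\theta}-\varphi_{\hat\theta}-\mathcal T_s\|_2\le\sum_{s\le t\le h}\sup_{0\le z\le1}\|\Psi_t^{(4)}(z)\|_2.$$

We claim that

$$\sup_{0\le z\le1}\|\Psi_t^{(4)}(z)\|_2\lesssim h^{2+2\beta-5\varepsilon}t^{2\beta-1}. \tag{B.13}$$

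For $t=h$, Lemma 2 and (B.11) give the bound $h(Lh^\beta)^4$, which suffices.

For $t<h$, let $Z=t/h^{1+\beta}$, so that $1\le Z\le h^{-\beta}$. Consider $0\le z\le\max\{1,h^\varepsilon Z\}$, and note that then $z\le\min\{Z,h^{\varepsilon-\beta}\}$. By (B.11) and interpolation, $z\delta_t$ and $z\delta_{2t}$ are $O(Lh^{\varepsilon/2})$ in $C^{\varepsilon/2}$. So the two pairs defining $\Psi_t(z)$ lie in a fixed class $\Theta_{\varepsilon/2}(M')$. Their $j$th derivatives are $O(t^{-j})$, and their $C^\beta$ norms are $O(LZ)$. They differ by $zQ_t\theta$. Lemma 1(ii) with $\Pi=\mathrm{Id}$ gives

$$\|\Psi_t(z)\|_2\lesssim LZ^2t^{1+2\beta}.$$

At scale $t$, the brackets of $\delta_t$ and $\delta_{2t}$ are $O(L/Z)$. So for every $m$, Lemma 2 and Poincaré's inequality give

$$\|\Psi_t^{(m)}(z)\|_2\le C_m(L/Z)^m.$$

On an interval of length $\ell$ and for $m>4$, the Landau–Kolmogorov inequality states that

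$$\sup\|\Psi^{(4)}\|_2\le C_m\big(\ell^{-4}\sup\|\Psi\|_2+\ell^{m-4}\sup\|\Psi^{(m)}\|_2\big).$$

Every $z\in[0,1]$ lies in an interval of length $\ell=h^\varepsilon Z$ within the range considered. Hence

$$\|\Psi_t^{(4)}(z)\|_2\lesssim Lh^{-4\varepsilon}Z^{-2}t^{1+2\beta}+L^mh^{\varepsilon(m-4)}.$$

Taking $m$ large proves (B.13).

If $\beta\le1/2$, the right side of (B.13) is at most its value at $t=h^{1+\beta}$, which is of order $h^{-5\varepsilon}\tau_n$. If $\beta>1/2$, it is at most $h^{1+4\beta-5\varepsilon}$, and $1+4\beta>2+\beta$. There are $O(L)$ pairs $(\lambda,t)$. So the third term in (B.12) is $O(\rho_n+Lh^{-5\varepsilon}\tau_n)$.

*Third part: The variance.* Fix $\lambda$, and write $s=s(\lambda)$ and $\xi^i=\mathbb P^i-\theta$. Decompose each argument in (3) as

$$K_s\mathbb P^i-\hat\theta=\delta_h+\sum_{s\le t<h}Q_t\theta+\sum_{s\le t\le1}Q_t\xi^i.$$

The subscript of a piece is its *scale*. We call the pieces $Q_t\xi^i$ random and the others deterministic. Expanding by multilinearity, $\check\varphi_n$ minus its conditional mean is a sum of $O(\log^4n)$ terms, each with at least one random piece.

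Let $\mathbb L$ be the finite-dimensional space of directions spanned by the centered members of all families $\mathcal Z_t$ that occur, with the $L^2$ inner product. Let $W$ be a standard Gaussian vector in $\mathbb L$. Since the densities are bounded, the covariance of $\xi^i$ on $\mathbb L$ is at most $C/n$ times that of $W$. So for every linear map $B$ into $L^2$,

$$E\|BQ_t\xi^i\|_2^2\lesssim n^{-1}E\|BQ_tW\|_2^2\le n^{-1}\operatorname{rank}(BQ_t)\,\|BQ_t\|_{\mathbb L\to L^2}^2. \tag{B.14}$$

Applying the first inequality to one argument at a time, we may replace the $\xi^i$ by independent copies of $n^{-1/2}W$ when bounding second moments. The definition of $a_{t,p}$ gives, for $2\le p<\infty$,

$$E\,a_{t,p}(W)^2\lesssim t^{-d},\qquad a_{t,p}(\mu)\lesssim t^{d/p-d/2}\|\mu\|_2.$$

By Lemma 3(b), $[Q_t\mu]_{\sigma,k,p}\lesssim(t/\sigma)a_{t,p}(\mu)$ for $\sigma\le t$.

Consider first $k=1$. By Lemma 2 at scale $\min\{t,h\}$ with $p_1=2$, the map $\mu\mapsto\Delta_\lambda\varphi_{\hat\theta}^{(1)}[Q_t\mu]$ has norm $O(\lambda t)$. Its rank is $O((\lambda\vee t)^{-d})$. By (B.14), the sum over $t$ has root mean square

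$$\lesssim n^{-1/2}\lambda\sum_tt(\lambda\vee t)^{-d/2}.$$

This is $O(n^{-1/2}\lambda^{2-d/2})$ for $d\ge3$ and $O(n^{-1/2}\lambda\log(2/\lambda))$ for $d=2$. By orthogonality in $\lambda$, the first-order terms have total mean square $O(\rho_n^2)$.

Now consider one term with $k\in\{2,3\}$. Let $\sigma$ be the minimum of $h$ and the scales of its pieces, and put $N=(n\sigma^d)^{-1}$. We apply Lemma 2 at scale $\sigma$. A random piece of scale $t$ has mean squared bracket $\lesssim n^{-1}\sigma^{-2}t^{2-d}\le N$. A deterministic piece of scale $t\le h$ has squared bracket $\lesssim L^2t^{2+2\beta}/\sigma^2\lesssim L^2N$.

Select one random piece, of scale $t$. Give it an exponent $p$ slightly above $2$ in Lemma 2, and give the other pieces large finite exponents. Apply (B.14) to the selected piece, conditionally on the others. For any fixed $\varepsilon'>0$, the mean square of the term is then at most a constant times

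$$n^{\varepsilon'-1}\lambda^2t^2(\lambda\vee t)^{-d}\prod_{\text{other pieces}}E[\,\cdot\,]^2. \tag{B.15}$$

Put $x=h/\lambda$ and $r=\sigma/h$. Then $N\asymp h^{2\beta}r^{-d}$, and the choice of $s(\lambda)$ ensures that

$$1\ge r\ge x^\kappa\ge\max\{\sqrt x,h^\beta\}.$$

In the two cases below, we omit constants, the factor $n^{\varepsilon'}$, and powers of $L$.

*Case 1: Some random piece has scale $\sigma$.* Select it. Then (B.15) is at most $n^{-1}\lambda^{2-d}\sigma^2N^{k-1}$, which is of order

$$h^{4+4\beta}(x/r)^{d-2}\quad(k=2),\qquad h^{4+4\beta}(h^\beta/r)^2(x/r^2)^{d-2}\quad(k=3).$$

Both are at most $h^{4+4\beta}\lesssim h^{2\beta}\rho_n^2$.

*Case 2: No random piece has scale $\sigma$.* Then either a deterministic piece has scale $\sigma$, or $\sigma=h$ and $N\asymp\sigma^{2\beta}$. In both situations, one factor of the product in (B.15) is at most $\sigma^{2\beta}$. Also $t^2(\lambda\vee t)^{-d}\le\lambda^{2-d}$. So (B.15) is at most $n^{-1}\lambda^{4-d}\sigma^{2\beta}N^{k-2}$. For $k=2$, this is $O(h^{2\beta}\rho_n^2)$. For $k=3$, it is of order

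$$n^{-1}(\lambda r)^{4-d}\cdot h^{4\beta}r^{2\beta-4}\lesssim\rho_n^2\,h^{2\beta^2},$$

because $h\le\lambda r\le1$ and $r\ge h^\beta$.

Every term with $k\ge2$ thus gains a fixed power of $h$ over $\rho_n^2$. For small $\varepsilon'$, this absorbs the omitted factors and the number of terms. The conditional variance is therefore $O(\rho_n^2)$. Since $\varepsilon$ is arbitrary, the three parts prove the theorem. ∎

### B.5. Proof of Theorem 3

Let $\varphi_0$ be the potential between the uniform densities $f_0$ and $g_0$. By (F2), it is smooth in the interior. We use the following observation repeatedly. If a potential is changed inside an interior ball or cube and its Hessian stays positive definite there, then its gradient remains injective and has the same image. The new function $\varphi$ is then, up to a constant, the potential from $g_0\det D^2\varphi$ to $g_0$.

*First part: $\mathcal R_n\gtrsim\rho_n$.* Take compactly supported orthonormal wavelets with integral zero and more than $\beta+3$ continuous derivatives (Daubechies, 1992). For a small $t_0$ and each dyadic $t\in[h,t_0]$, let $\psi_{t,k}$ be the $\asymp t^{-d}$ wavelets of scale $t$ that are supported in a fixed interior ball. For signs $\omega_{t,k}$ and a small constant $c>0$, put

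$$\varphi_\omega=\varphi_0+cn^{-1/2}\sum_{t,k}\omega_{t,k}t^2\psi_{t,k},\qquad f_\omega=g_0\det D^2\varphi_\omega.$$

Then $\|D^2(\varphi_\omega-\varphi_0)\|_{C^\beta}\lesssim cn^{-1/2}h^{-\beta-d/2}\lesssim c$. So $(f_\omega,g_0)\in\Theta_\beta(\gamma)$, and its potential is $\varphi_\omega$.

Changing one sign changes $f_\omega$ by $O(cn^{-1/2})$ in $L^2$. The Kullback–Leibler divergence between the laws of the two samples is therefore $O(c^2)$. Assouad's lemma (Tsybakov, 2009, Sect. 2.7) and orthonormality give $\mathcal R_n^2\gtrsim n^{-1}\sum_tt^{4-d}\asymp\rho_n^2$.

*Second part: $\mathcal R_n\gtrsim n^{-\varepsilon}\tau_n$.* Let $\beta_*=(\sqrt3-1)/2$. If $\beta\ge\beta_*$, then $\tau_n\lesssim\rho_n$ and there is nothing to prove. Otherwise, fix $b\in(\beta,\beta_*)$ and put $s=h^{1+b}$. We show that $\mathcal R_n\gtrsim s^{1+2b}$, which suffices because $b$ can be taken arbitrarily close to $\beta$.

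*Step 1: The hypotheses.* Use a cutoff to replace $\varphi_0$ by its second-order Taylor polynomial on an interior ball of small radius $r$. The Hessian changes by $O(r^{1-\beta})$ in $C^\beta$. For a fixed small $r$, the new pair, again called $(f_0,g_0)$, still satisfies the constraints of $\Theta_\beta(\gamma)$ strictly.

Now translate, apply a change of variables $(x,y)\mapsto(Ax,A^{-1}y)$ with $A$ positive definite, and dilate. We may then assume that $\varphi_0=|x|^2/2$ and $f_0=g_0=c_0$ on a neighborhood of $[-1,2]^d$. These changes affect norms only by constant factors.

Divide $B=[0,1]^d$ into cells $x_k+hB$. Fix $\psi,\zeta,u\in C_c^\infty(B^\circ)$ with $\psi\ne0$ and $\int\zeta^2\partial_1u\ne0$. For $\omega_k\in[-1,1]$, put

$$\varphi_\omega=\varphi_0+h^{2+b}\sum_k\omega_k\psi\Big(\frac{x-x_k}h\Big),\qquad f_\omega=g_0\det D^2\varphi_\omega.$$

Let $T_\omega$, $S_\omega$, and $H_\omega$ be its gradient, the inverse of its gradient, and its Hessian. On $B$ we have $T_\omega=x+O(s)$, $H_\omega=\mathrm{Id}+O(h^b)$, and $DH_\omega=O(h^{b-1})$. The first coordinate of $T_\omega$ is $x_1+s\vartheta$, where $\vartheta=\omega_k(\partial_1\psi)((x-x_k)/h)$ on cell $k$. Define

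$$F=s^{2+b}\partial_1\big(\zeta\sin(x_1/s)\big),\qquad G=s^{2+b}\partial_1\big(\zeta\cos(y_1/s)\big),$$

$$f=f_\omega+c_0\partial_1F,\qquad g=g_0+c_0\partial_1G.$$

These are probability densities that differ from $(f_0,g_0)$ by $O(h^{b-\beta})$ in $C^\beta$. So $\theta=(f,g)$ belongs to the model for large $n$. In Steps 2 and 3 we prove that, uniformly in $\omega$,

$$\int(\varphi_\theta-\varphi_0)\Delta u=-\frac{s^{1+2b}}2\Big(\int\zeta^2\partial_1u\,\cos\vartheta+o(1)\Big). \tag{B.16}$$

*Step 2: The map to first order.* Let $w=s^{2+b}\zeta\,[\sin(x_1/s)-\cos(x_1/s+\vartheta)]$. Direct differentiation gives

$$Dw=(F-G\circ T_\omega)e_1+O(h^bs^{1+b}),\qquad D^2w=O(s^b). \tag{B.17}$$

The maps $T^z=T_\omega+zDw$, $0\le z\le1$, are diffeomorphisms of $B$ with derivative $\mathrm{Id}+O(h^b)$. Let $\bar g$ be the density of the image of $f$ under $T^1$. It equals $g$ outside $B$. For smooth $v$,

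$$\int_Bv(\bar g-g)=\int_0^1\!\!\int_BDv(T^z)\cdot Dw\,f\,dx\,dz-c_0\int_BDv(T_\omega)\cdot H_\omega e_1\,F+c_0\int_B\partial_1v\,G.$$

Change variables to $y=T^z(x)$ in the first term and to $y=T_\omega(x)$ in the second. The inverse of $T^z$ is within $O(s^{1+b})$ of $S_\omega$, and $f=c_0+O(h^b)$ on $B$. By (B.17), the leading terms cancel, and the right side equals $\int_BDv\cdot R$ with $\|R\|_\infty\lesssim h^bs^{1+b}$. Both densities are bounded below. The formula of Benamou and Brenier (2000), applied to their linear interpolation, bounds the quadratic Wasserstein distance:

$$W_2(\bar g1_B,g1_B)\lesssim h^bs^{1+b}.$$

We next localize an argument of Manole et al. (2024, Thm. 6). Put $\bar\varphi=\varphi_\omega+w$ and $\Gamma(x,y)=\bar\varphi(x)+\bar\varphi^*(y)-x\cdot y\ge0$. The plan induced by $T=D\varphi_\theta$ minimizes $\int\Gamma$ among couplings of $f$ and $g$. Compare it with the plan that applies $T^1$ and then couples $\bar g1_B$ optimally with $g1_B$. Since $\Gamma(x,y)\le|y-T^1(x)|^2$ for $x,y\in B$,

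$$\int\Gamma(x,T(x))f(x)\,dx\lesssim h^{2b}s^{2+2b}. \tag{B.18}$$

For $x\in B$ and $y\in\mathcal Y$, test the supremum defining $\bar\varphi^*(y)$ at $x+c(y-T^1(x))$, with $c$ so small that this point lies in $[-1,2]^d$. This gives $\Gamma(x,y)\gtrsim|y-T^1(x)|^2$. With $U=\varphi_\theta-\varphi_\omega$, we conclude that

$$\|DU-Dw\|_{L^2(B)}\lesssim h^bs^{1+b},\qquad\|DU\|_{L^2(B)}\lesssim s^{1+b}. \tag{B.19}$$

*Step 3: The resonant term.* Let $v=u\circ S_\omega$, extended by zero. Then $\|D^2v\|_\infty\lesssim h^{b-1}$. If $x\notin B$ and $v(y)\ne0$, then $x$ is at distance at least $c$ from $(T^1)^{-1}(y)$. Since $\bar\varphi$ is convex, and strongly convex on $B$, this implies $\Gamma(x,y)\ge c'$. By (B.18), $\int_{\mathcal X\setminus B}|v(T)|f=O(s^{2+2b})$. A Taylor expansion of $v$ around $T_\omega$ now gives

$$\int vg=\int v(T)f=\int uf+\int_BH_\omega^{-1}Du\cdot DU\,f+O(h^{b-1}s^{2+2b}).$$

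We have $\int vg_0=\int uf_\omega$. Two integrations by parts then show that $\int vg-\int uf=O(h^{b-1}s^{2+b})$. This is $o(s^{1+2b})$, because $h^{b-1}s=h^{2b}$ and $s^b=h^{b+b^2}$. Therefore

$$\int\operatorname{cof}(H_\omega)Du\cdot DU+\int H_\omega^{-1}Du\cdot DU\,\partial_1F=o(s^{1+2b}). \tag{B.20}$$

Subtract a constant so that $\int_BU=0$. The cofactor matrix is divergence free, so the first integral is $-\int U\operatorname{cof}(H_\omega):D^2u$. The matrix $\operatorname{cof}(H_\omega)-\mathrm{Id}$ is $O(h^b)$. It has mean zero on each cell, since $T_\omega$ is the identity near the cell boundary. By Poincaré's inequality on the cells and (B.19), the first integral equals

$$-\int U\Delta u+O\big(h^{1+b}\|UD^2u\|_{W^{1,1}}\big)=-\int U\Delta u+O(s^{2+b}).$$

By (B.17) and (B.19), the second integral in (B.20) equals

$$-s^{1+2b}\int\zeta^2\partial_1u\,\big[\cos(x_1/s)+\sin(x_1/s+\vartheta)\big]\sin(x_1/s)\,dx+o(s^{1+2b}).$$

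The trigonometric factor is $\frac12[\cos\vartheta+\sin(2x_1/s)-\cos(2x_1/s+\vartheta)]$. Since $|D\vartheta|\lesssim1/h$, one integration by parts shows that the last two terms contribute $O(s/h)=o(1)$ to the integral. Finally, $\int(\varphi_\omega-\varphi_0)\Delta u=O(h^{2+b})$, which is $o(s^{1+2b})$ because $b<\beta_*$. This proves (B.16).

*Step 4: Two priors.* The function $\Phi(a)=\int_B\cos(a\,\partial_1\psi)$ is entire, nonconstant, and bounded on $\mathbb R$. It is therefore not a polynomial on $[-1,1]$. Fix an integer $K>d/(b-\beta)$. By the Hahn–Banach and Riesz theorems, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $Kd$ and with $\int\Phi\,d\pi_0\ne\int\Phi\,d\pi_1$.

Draw the $\omega_k$ independently from $\pi_i$. By Chebyshev's inequality,

$$\int\zeta^2\partial_1u\,\cos\vartheta=h^d\sum_k(\zeta^2\partial_1u)(x_k)\,\Phi(\omega_k)+O(h)\longrightarrow\int\zeta^2\partial_1u\cdot\int\Phi\,d\pi_i$$

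in probability. By (B.16), the two priors concentrate $\int\varphi_\theta\Delta u$ on intervals that are $cs^{1+2b}$ apart.

It remains to show that the data cannot distinguish the priors. The law of the second sample does not depend on $\omega$. Neither do the masses of the cells under $f$, nor the restriction of $f$ to $\mathcal X\setminus B$. Condition on the cell membership of all observations. With probability tending to one, every cell contains at most $Cnh^d$ of them, and the cells are conditionally independent.

Within a cell with parameter $a$, the conditional density is $p_0(1+e_a)$, where $p_0$ corresponds to $a=0$. The function $e_a$ is a polynomial in $a$ of degree at most $d$, and it satisfies $\int e_ap_0=0$ and $|e_a|\lesssim h^b$. Let $\varpi=\pi_1-\pi_0$. For a cell with $N$ observations, the squared $L^2(p_0^{\otimes N})$ distance between the two mixture likelihood ratios is

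$$\sum_{j=0}^N\binom Nj\iint\Big(\int e_ae_{a'}p_0\Big)^jd\varpi(a)\,d\varpi(a').$$

The terms with $j\le K$ vanish. Since $Nh^{2b}\lesssim h^{2(b-\beta)}$, the remaining terms sum to $O(h^{2K(b-\beta)})$. Adding the total variation distances over the $h^{-d}$ cells gives $O(h^{K(b-\beta)-d})=o(1)$.

Hence every estimator of $\int\varphi_\theta\Delta u$ has an error of at least $cs^{1+2b}/2$ with probability at least $1/2-o(1)$ under one of the priors. This functional is Lipschitz on $L^2$, so $\mathcal R_n\gtrsim s^{1+2b}$. ∎
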